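# On Boundary Frank-Wolfe and the Price of Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Boundary Frank-Wolfe algorithm of Abernethy and Wang minimizes a non-smooth convex function over a strongly convex set, taking subgradients only at points returned by a linear optimization oracle. We determine the high-dimensional complexity of all methods with this access, including randomized ones. Let the diameter and the subgradient norms be at most 1, let the set be $1/R$-strongly convex with $R\ge1$, and let every average of subgradients have norm at least $L$, where $20\epsilon\le L\le1/2$. Then the optimal number of rounds for error $\epsilon$ is of order

$$\min\left\{\frac{R}{L\epsilon},\ \sqrt{\frac{R}{L\epsilon^3}},\ \frac1{\epsilon^4}\right\},$$

up to a factor $\log^3(2R)$ in the third term only. For fixed $L$, the known rate $R/T$ therefore becomes optimal only after about $R^2$ rounds. Before that, the dependence on curvature can be improved, and our lower bound shows by how much.

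## 1 Non-Smooth Minimization via Boundary Points

The method of Frank and Wolfe [5], which dates from 1956, minimizes a smooth convex function $f$ over a convex set $Y$ through a sequence of linear problems

$$v(\theta):=\arg\min_{y\in Y}\langle\theta,y\rangle .$$

When $f$ is not smooth, the usual remedy is to smooth it, which requires subgradients at points the oracle never produced [11, 18].

Abernethy and Wang [1] found a way around this. They view the problem as a zero-sum game, in which one player chooses points by `FollowTheLeader` and the other replies with subgradients. The result is Boundary Frank-Wolfe:

$$x_t\in\partial f(y_t),\qquad y_{t+1}=v(x_1+\dots+x_t).$$

Building on [9], they bound the error of the average iterate by $O\big(R\log T/(L_TT)\big)$ when $f$ is 1-Lipschitz and $Y$ is $1/R$-strongly convex. Here $L_T$ is the smallest norm of a running average of the subgradients; see also [19].

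The parameter $R$ bounds the radius of curvature, so it is large when $Y$ has nearly flat parts. The guarantee is then empty for the first $R$ rounds. We ask whether every method that looks at $f$ only through the outputs of the oracle must pay this much.

All norms are Euclidean unless marked otherwise. A set is *$1/R$-strongly convex* if, for any two of its points $y,\tilde y$ and any $s\in[0,1]$, it contains the ball of radius $s(1-s)\|y-\tilde y\|^2/(2R)$ around $sy+(1-s)\tilde y$. An *instance* consists of:

- a compact $1/R$-strongly convex set $Y\subset\mathbb R^d$ of diameter at most 1;
- a convex function $f:\mathbb R^d\to\mathbb R$ and a unit vector $e$, such that every subgradient $x$ at a point of $Y$ satisfies $\|x\|\le1$ and $\langle x,e\rangle\ge L$;
- a rule selecting one subgradient at each point.

By separation, the existence of $e$ means exactly that all convex combinations of these subgradients have norm at least $L$. In particular, $L_T\ge L$.

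A *boundary method* knows $d,R,L$ and $\epsilon$. In each round it chooses an arbitrary $\theta\ne0$, using the past and possibly random bits. It receives $v(\theta)$, the value of $f$ there, and the selected subgradient. At the end it outputs any point, and it *succeeds* if that point lies in $Y$ and has error at most $\epsilon$. Let $N(\epsilon,R,L)$ be the least $T$ such that, in every dimension, some $T$-round method succeeds on every instance with probability at least $1/2$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Let $R\ge1$ and $0<20\epsilon\le L\le1/2$, and put $A:=R/(L\epsilon)$. Then*

$$c\min\left\{A,\ \frac{\sqrt A}{\epsilon},\ \frac1{\epsilon^4}\right\}\ \le\ N(\epsilon,R,L)\ \le\ C\min\left\{A,\ \frac{\sqrt A}{\epsilon},\ \frac{\log^3(2R)}{\epsilon^4}\right\}.$$

*The upper bound is attained by deterministic methods.*

For fixed $L$ and errors below $L/20$, the theorem describes three phases.

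| Number of rounds | Optimal error |
|---|---|
| $T\lesssim R^{4/5}$ | $T^{-1/4}$, up to a power of $\log R$ |
| $R^{4/5}\lesssim T\lesssim R^2$ | $R^{1/3}\,T^{-2/3}$ |
| $T\gtrsim R^2$ | $R/T$ |

For example, at $T=R$ the bound of [1] is trivial, while the optimal error is of order $R^{-1/3}$.

The two sides of Theorem 1 agree up to constants whenever $R\le L\epsilon^{-5}$. For larger $R$ we leave a polylogarithmic gap. We also do not determine the complexity in a fixed dimension or for $L<20\epsilon$.

The closest earlier results concern other objectives or other kinds of access. With unrestricted subgradient queries, $\Theta(\epsilon^{-2})$ linear optimizations are necessary and sufficient on general sets [11, 18]. Theorem 1 shows that boundary methods can need polynomially more, even on curved sets. For smooth objectives on strongly convex sets, lower bounds appear in [6, 7, 17], and [21] obtains a faster rate through approximate projections. The rate $T^{-1/4}$ is familiar from online Frank-Wolfe [8], whose gradient queries are not oracle outputs. Aggarwal's online lower bound [2] shares with ours the idea of charging many oracle calls to each of many phases. Our construction must do so with one fixed objective and prescribed curvature.

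### 1.1 A Primer on Curved Sets and Basic Algorithms

Apply the definition of strong convexity to $y\in Y$ and $v(\theta)$, and let $s\to0$. This gives

$$\langle\theta,y-v(\theta)\rangle\ge\frac{\|\theta\|}{2R}\|y-v(\theta)\|^2. \tag{1}$$

Hence $v(\theta)$ is unique for $\theta\neq0$. Adding two copies of (1) gives

$$\|v(\theta)-v(\tilde\theta)\|\le\frac{2R\,\|\theta-\tilde\theta\|}{\|\theta\|+\|\tilde\theta\|}. \tag{2}$$

We will use three standard algorithms.

(`BeTheLeader` [10]) If $\hat y_{t+1}$ minimizes $\sum_{s\le t}\ell_s$ over $Y$ for each $t$, then $\sum_{t\le T}\ell_t(\hat y_{t+1})\le\min_{y\in Y}\sum_{t\le T}\ell_t(y)$.

(`Subgradient` [14]) A convex $G$-Lipschitz function on a ball of radius $a$ can be minimized to error $O(Ga/\sqrt k)$ with $k$ subgradients, all taken in the ball.

(`Accelerated` [16]) A convex function with $\beta$-Lipschitz gradient on a ball of radius $a$ can be minimized to error $O(\beta a^2/k^2)$ with $k$ gradients, all taken in the ball.

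## 2 Proof of the Lower Bound

As in [14], the objective will be a maximum of $K$ pieces that are discovered in order. To see a new piece, the method must steer the oracle to a point that lowers all the known ones. On a suitable ellipsoid this takes $m$ rounds per piece, because of a tridiagonal structure like that of Nesterov's hard quadratic [15].

That ellipsoid, however, is too long by a factor of $m$. The main step is to trim it without letting the oracle reveal hidden coordinates. We use a constraint that respects the order of the coordinates and is active only where a known piece is already large.

Throughout this section we negate the queries, so that the oracle maximizes. Fix integers $1\le m\le K$, and put $n:=Km$ and $\delta:=K^{-1/2}$.

### 2.1 A Single Block

For $w\in\mathbb R^m$, write $w':=(w_2,\dots,w_m)$ and define

$$\phi(w):=|w_1-\delta|+\|w'\|.$$

This function is convex and $\sqrt2$-Lipschitz. It satisfies $\phi(0)=\delta$ and $\|w\|\le\phi(w)+\delta$.

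Define $B\in\mathbb R^{m\times m}$ by

$$(Bp)_1:=\sqrt m\,p_1,\qquad (Bp)_j:=2m(p_j-p_{j-1})\quad(2\le j\le m).$$

If $b=Bp$, then

$$p_j=\frac{b_1}{\sqrt m}+\frac{b_2+\dots+b_j}{2m},\qquad\text{and so}\qquad p_j^2\le\frac{5}{4m}\|b\|^2. \tag{3}$$

Thus $\|B^{-1}\|^2\le5/4$. Directly from the definition, $\|B\|^2\le17m^2$.

**Lemma 1.** *If $\theta\in\mathbb R^m$ and $\theta_m=0$, then $\phi(BB^\top\theta+\theta/4)\ge\delta$.*

*Proof.* Put $p=B^\top\theta$, $b=Bp$ and $w=b+\theta/4$. Since $B$ is lower triangular, $p_m=0$. Then (3) gives $|b_1|\le\|b'\|/2$, which implies $\|b'\|-|b_1|\ge\|b\|/\sqrt5$. Also $\|\theta\|\le\frac54\|b\|$. Therefore

$$\phi(w)-\delta\ \ge\ \|w'\|-|w_1|\ \ge\ \Big(\frac1{\sqrt5}-\frac{5\sqrt2}{16}\Big)\|b\|\ \ge\ 0.\qquad\square$$

### 2.2 The Feasible Set

Let $e,u_1,\dots,u_n\in\mathbb R^d$ be orthonormal, and let $U$ have columns $u_1,\dots,u_n$. We split $p\in\mathbb R^n$ into consecutive blocks $p^1,\dots,p^K\in\mathbb R^m$. For $y\in\mathbb R^d$, we write $y^j$ for the $j$th block of $U^\top y$.

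Let $\mathbf B$ be block diagonal with $K$ copies of $B$. Let $P_k$ set all coordinates after the $k$th to zero, and define

$$\chi(p):=\max_{k\le n}\|\mathbf BP_kp\|.$$

This norm does not increase when we apply some $P_k$ or set a block to zero. Moreover,

$$\|Bp^j\|\le2\delta\ \text{ for all }j\quad\Longrightarrow\quad\chi(p)^2\le24. \tag{4}$$

To see this, note that $\mathbf BP_kp$ agrees with $\mathbf Bp$ through coordinate $k$. It has at most one further nonzero coordinate, which equals $-2mp_k$. By (3), its squared norm is at most $4K\delta^2+20m\delta^2\le24$.

Put $r:=\min\{1/2,\ \delta/(8L)\}$. Let $S$ be the linear map that multiplies $e$ by $r$ and $e^\perp$ by $1/2$. For $\eta\in[0,1]$ and $(p,z)\in\mathbb R^n\times\mathbb R^d$, set

$$q(p,z):=\|p\|^2+\|z\|^2+\eta\,(\|p\|_1+\|z\|)^2,$$

$$Y_\eta:=\Big\{U\mathbf Bp+Sz\ :\ q(p,z)\le1,\quad q(p,z)+\tfrac1{25}\chi(p)^2\le2\Big\}. \tag{5}$$

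The case $\eta=0$ carries the idea. A small positive $\eta$ will be used to defeat randomized methods.

**Lemma 2.** *The sets $Y_\eta$ have the following properties.*

*(a) If $(p,z)$ satisfies both constraints in (5) with slack at least $\Delta\ge0$, then $Y_\eta$ contains the ball of radius $r\Delta/(2\sqrt{1+\eta})$ around $U\mathbf Bp+Sz$.*

*(b) $Y_\eta$ is $1/R_\eta$-strongly convex, where $R_\eta:=18m^2\sqrt{1+\eta}/r$.*

*(c) With $\kappa:=\sqrt{1+\eta(n+1)}$, we have $\kappa^{-1}Y_0\subseteq Y_\eta\subseteq Y_0$. All points of $Y_0$ have norm at most 8.*

*(d) The point $y^\circ:=\delta\sum_{j=1}^Ku_{(j-1)m+1}$ belongs to $Y_0$.*

*Proof.* (a) The function $\sqrt q$ is a norm. Adding to $z$ a vector of length at most $\Delta/(2\sqrt{1+\eta})$ increases $\sqrt q$ by at most $\Delta/2$. It therefore increases $q$ by at most $\Delta\sqrt{1-\Delta}+\Delta^2/4\le\Delta$. The claim follows because the smallest singular value of $S$ is $r$.

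(b) Each constraint function is $\|p\|^2+\|z\|^2$ plus a convex function. So a combination $s\xi+(1-s)\tilde\xi$ of two feasible pairs has slack at least $s(1-s)\|\xi-\tilde\xi\|^2$ in both constraints. The map $(p,z)\mapsto U\mathbf Bp+Sz$ has squared norm at most $18m^2$. Now apply (a).

(c) Cauchy-Schwarz gives $\|p\|^2+\|z\|^2\le q\le\kappa^2(\|p\|^2+\|z\|^2)$, which proves the inclusions. For a feasible pair, $\|\mathbf Bp\|\le\chi(p)\le\sqrt{50}$ and $\|Sz\|\le1/2$.

(d) Take $z=0$ and let every coordinate of $p$ equal $\delta/\sqrt m$. Then $\|p\|=1$ and $U\mathbf Bp=y^\circ$. The second constraint holds by (4). $\square$

### 2.3 One Coordinate per Round

Write $v_\eta(\theta)$ for the maximizer of $\langle\theta,\cdot\rangle$ over $Y_\eta$. The constraints depend on $z$ only through $\|z\|$, so a maximizing pair has $z=\sigma S\theta$ for some $\sigma\ge0$. Consequently $y=v_\eta(\theta)$ satisfies

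$$y^j=Bp^j+\frac\sigma4\theta^j\quad\text{for all }j,\qquad 0\le\sigma\le\frac1{r\|\theta\|}. \tag{6}$$

In the next two lemmas, $0\le k<n$, and $i:=\lceil(k+1)/m\rceil$ is the block containing coordinate $k+1$.

**Lemma 3.** *Let $\theta\ne0$ be orthogonal to $u_l$ for all $l>k$, and let $y=v_0(\theta)$. Then $y^j=0$ for $j>i$, and $\max_{j\le i}\phi(y^j)\ge\delta$.*

*Proof.* Let $(p,z)$ be a maximizing pair. Since $\mathbf B$ is lower triangular, replacing $p$ by $P_kp$ leaves the objective unchanged. If $p\ne P_kp$, this replacement creates slack in both constraints, and Lemma 2(a) contradicts maximality. So $p=P_kp$, and (6) gives the first claim.

Suppose the second claim fails. Then $\|y^j\|\le2\delta$ for every $j$. Setting block $j$ of $p$ to zero preserves feasibility, so maximality implies $\langle\theta^j,Bp^j\rangle\ge0$. Together with (6), this yields

$$\|Bp^j\|\le\|y^j\|\le2\delta\qquad\text{for every }j.$$

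By (4), the second constraint in (5) is strict. By convexity, $(p,z)$ then maximizes the objective subject to the first constraint alone. That constraint defines the unit ball, so

$$(p,z)=\sigma\,(\mathbf B^\top U^\top\theta,\ S\theta).$$

Hence $y^i=(BB^\top+I/4)(\sigma\theta^i)$. The last coordinate of $\theta^i$ vanishes because $im>k$. Lemma 1 gives $\phi(y^i)\ge\delta$, a contradiction. $\square$

We now define the objective. For small $\tau,\zeta>0$, let

$$f(y):=L\langle e,y\rangle+\frac12\max_{j\le K}\big\{\tilde\phi(y^j)-j\tau\big\}, \tag{7}$$

$$\tilde\phi(w):=|w_1-\delta|+\operatorname{dist}\big(w',[-\zeta/r,\zeta/r]^{m-1}\big).$$

Every subgradient $x$ of $f$ satisfies $\langle x,e\rangle=L$ and $\|x\|^2\le L^2+1/2\le1$. The oracle uses the first maximizing piece and the least-norm subgradient of $\tilde\phi$ for that piece.

Define the *$k$-truncated answer* to a query $\theta$ as follows. Maximize $\langle\theta,\cdot\rangle$ in (5) under the extra condition $p=P_kp$. The maximizing point is unique, by the proof of Lemma 2(b). Then compute the value and subgradient of (7) there, using only the pieces $j\le i$ and treating all coordinates of $U^\top y$ after the $(k+1)$st as zero. This answer is determined by $\theta$ and $e,u_1,\dots,u_{k+1}$.

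**Lemma 4.** *Fix $\tau>0$. Choose $\eta>0$ sufficiently small and then $\zeta>0$ sufficiently small, with thresholds independent of $d$ and $U$. If $\|\theta\|=1$ and $|\langle\theta,u_l\rangle|\le\zeta$ for all $l>k$, then the true answer for $(Y_\eta,f)$ equals the $k$-truncated answer.*

*Proof.* Let $(p,z)$ be a maximizing pair with image $y$. Put $h:=\|p-P_kp\|_1$ and $b:=\|p\|_1+\|z\|\ge h$. The optimal value is at least $r/3$, by Lemma 2(a) at the origin, and it is at most $5mb$. So $b\ge r/(15m)$.

Replace $p$ by $P_kp$. Each column of $\mathbf B$ has $\ell_1$ norm at most $4m$, so the objective drops by at most $4m\zeta h$. Both constraints gain slack at least

$$\eta\big(b^2-(b-h)^2\big)\ge\eta bh\ge\frac{\eta rh}{15m}.$$

By Lemma 2(a), this slack lets us increase the objective by $\eta r^2h/(45m)$. If $\zeta<\eta r^2/(180m^2)$, maximality forces $h=0$. Thus $y$ is the point of the truncated answer. By (6), we also have

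$$|\langle y,u_l\rangle|\le\zeta/r\qquad(l>k+1). \tag{8}$$

Next, obtain $\tilde\theta$ from $\theta$ by removing its components along $u_l$ for $l>k$. It is nonzero for small $\zeta$. Applying (1) and (2) to $Y_0$, and using Lemma 2(c), we get

$$\|y-v_0(\theta)\|^2\le16R_0(1-\kappa^{-1}),\qquad\|v_0(\theta)-v_0(\tilde\theta)\|\le2R_0\zeta\sqrt n.$$

Also $|\tilde\phi-\phi|\le\sqrt m\,\zeta/r$ everywhere. So for small $\eta$ and $\zeta$, every $\tilde\phi(y^j)$ is within $\tau/4$ of $\phi(v_0(\tilde\theta)^j)$.

By Lemma 3, some piece $j\le i$ now has value at least $\delta-i\tau-\tau/4$, while each later piece has value at most $\delta-(i+1)\tau+\tau/4$. Hence no later piece is maximal. By (8), the coordinates after the $(k+1)$st affect neither the values nor the least-norm subgradients of the pieces $j\le i$. $\square$

### 2.4 Completing the Argument

We use the random rotation technique of [4, 20]. Let $K\ge2$, and consider any method that runs for $T=(K-1)m$ rounds on $(Y_\eta,f)$. Fix $e$, and draw $u_1,\dots,u_n$ as a uniformly random orthonormal family in $e^\perp$.

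Simulate the method, giving the $k$-truncated answer in round $k+1$. Regard its output as query $T+1$, and normalize all nonzero queries. In the simulation, query $k+1$ depends only on the random bits and on $u_1,\dots,u_k$. Given these, its inner product with any later $u_l$ has second moment at most $1/(d-n)$.

By Markov's inequality and a union bound, all these inner products have absolute value at most $\zeta$, except with probability at most $n^2/((d-n)\zeta^2)$. This is less than $1/2$ for large $d$. Outside the exceptional event, Lemma 4 and induction show that the simulation coincides with the real run.

Suppose this happens and the output $\hat y$ lies in $Y_\eta$. Then $|\hat y^K_1|=|\langle\hat y,u_{T+1}\rangle|\le8\zeta$ and $\langle e,\hat y\rangle\ge-r$. Since $Lr\le\delta/8$,

$$f(\hat y)\ge\frac{3\delta}8-4\zeta-\frac{K\tau}2,\qquad\text{whereas}\qquad\min_{Y_\eta}f\le f(y^\circ/\kappa)\le\frac\delta2(1-\kappa^{-1}).$$

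For small $\tau,\eta,\zeta$, the error exceeds $\delta/3$. Averaging over $U$, we obtain a fixed instance on which the method reaches error $\delta/3$ with probability less than $1/2$.

Now put $\rho:=3\epsilon\sqrt K$ and rescale to the set $\rho Y_\eta$ and the function $\rho f(\cdot/\rho)$. The subgradients are unchanged, and the error threshold becomes $\epsilon$. The diameter is at most $16\rho$, and the curvature parameter is

$$\rho R_\eta=\sqrt{1+\eta}\,\max\{36m^2\rho,\ 432\,m^2KL\epsilon\}. \tag{9}$$

Put $A_0:=A/2000$ and $K_0:=(120\epsilon)^{-2}$. If either is below 2, the claimed bound follows from $N\ge1$ by taking $c$ small. Otherwise choose

$$K:=\lfloor\min\{A_0,K_0\}\rfloor,\qquad m:=\min\big\{K,\ \lfloor\sqrt{A_0/K}\rfloor\big\}.$$

Then $\rho\le1/40$ and $m^2K\le A_0$. We also have $m^2\le R$. Indeed, if $A_0\le K_0$ then $m=1$, and otherwise $m^2\le2A_0/K_0=14.4\,R\epsilon/L\le R$.

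It follows that (9) is at most $0.9\sqrt{1+\eta}\,R\le R$ for small $\eta$, so the instance is admissible. We conclude that

$$N(\epsilon,R,L)>(K-1)m=\Omega\Big(\min\big\{A_0,\ \sqrt{A_0K_0},\ K_0^2\big\}\Big),$$

which is the lower bound of Theorem 1. $\square$

## 3 Proof of the Upper Bound

We obtain the second and third terms here, and the first in Section 4. We keep the game of [1], but let the $y$-player follow a regularized leader, which is a projection onto $Y$.

Approximating projections by linear optimization is a familiar idea [13, 21]. Here, however, a convex combination of oracle outputs is not an admissible query. We need a *single* output close to the projection, and this amounts to finding a point where a dual function has a small gradient.

### 3.1 Making a Gradient Small

Part (a) below is a local form of recursive regularization [3, 12], which we prove in order to track where the gradients are taken. Part (b) is the source of the polylogarithmic dependence on $R$. Write $\mathcal B(\theta,a)$ for the closed ball of radius $a$ around $\theta$.

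**Lemma 5.** *Let $F:\mathbb R^d\to\mathbb R$ be convex, with a global minimizer in $\mathcal B(\theta_0,a)$. Suppose that on $\mathcal B(\theta_0,2a)$ it has a $\beta$-Lipschitz gradient of norm at most $G$. Let $0<\gamma\le G$. Working only in the larger ball, one can find a point with $\|\nabla F\|\le\gamma$ using either*

*(a) $O\big(1+\sqrt{\beta a/\gamma}\big)$ gradients, or*

*(b) $O\big((G/\gamma)^2\log^3(2+\beta a/\gamma)\big)$ gradients.*

*Proof.* (a) Put $\mu_s:=4^s\gamma/(5a)$ and $a_s:=8^{-s}a$. Let $J\ge0$ be the first index with $\mu_J\ge\beta$. Define

$$F_{-1}:=F,\qquad F_s:=F_{s-1}+\frac{\mu_s}2\|\cdot-\theta_s\|^2.$$

Let $\theta_s^*$ minimize $F_s$, with $\theta_{-1}^*$ the given minimizer. We maintain the invariant $\|\theta_s-\theta_{s-1}^*\|\le a_s$. Comparing the values of $F_s$ at $\theta_s^*$ and $\theta_{s-1}^*$ then shows that $\|\theta_s-\theta_s^*\|\le a_s$.

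For $s<J$, run `Accelerated` on $F_s$ over $\mathcal B(\theta_s,a_s)$. These balls all lie in $\mathcal B(\theta_0,2a)$, where $F_s$ is $3\beta$-smooth and $\mu_s$-strongly convex. After $O(\sqrt{\beta/\mu_s})$ gradients we obtain $\theta_{s+1}$ within $a_s/8$ of $\theta_s^*$. The costs form a geometric series with the stated sum.

Finally, $\nabla F(\theta_J^*)=-\sum_{s\le J}\mu_s(\theta_J^*-\theta_s)$ and $\|\theta_J^*-\theta_s\|\le2a_s$. Hence

$$\|\nabla F(\theta_J)\|\le\beta a_J+2\sum_{s\le J}\mu_sa_s\le5\mu_0a=\gamma.$$

(b) This time put $a_s:=2^{-s}a$. Let $J\ge0$ be the first index with $\beta a_J\le\gamma$, and put $\xi:=\gamma/(2J+2)$. For $s=0,\dots,J$, use `Subgradient` to find a point $\theta_{s+1}$ that minimizes $F$ over $\mathcal B(\theta_s,a_s)$ to error $\xi a_s$. Each stage costs $O(G^2/\xi^2)$ gradients. These balls, and also $\mathcal B(\theta_{J+1},a_J)$, lie in $\mathcal B(\theta_0,2a)$.

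Consider the slope of $F$ at scale $b$,

$$\Gamma(\theta,b):=\frac1b\Big(F(\theta)-\min_{\mathcal B(\theta,b)}F\Big).$$

The first ball contains a global minimizer, so $\Gamma(\theta_1,a_0)\le\xi$. For $s\ge1$, the function $h(b):=\min_{\mathcal B(\theta_s,b)}F$ is convex, and $\mathcal B(\theta_{s+1},a_s)\subseteq\mathcal B(\theta_s,2a_s)$. Therefore

$$\begin{aligned}
\Gamma(\theta_{s+1},a_s)&\le\frac{h(a_s)-h(2a_s)}{a_s}+\xi\\
\text{(convexity of $h$)}\quad&\le\frac{h(0)-h(2a_s)}{2a_s}+\xi\ =\ \Gamma(\theta_s,a_{s-1})+\xi.
\end{aligned}$$

Thus $\Gamma(\theta_{J+1},a_J)\le\gamma/2$. A step of length $a_J$ against the gradient shows that

$$\|\nabla F(\theta_{J+1})\|\le\Gamma(\theta_{J+1},a_J)+\beta a_J/2\le\gamma.\qquad\square$$

### 3.2 Following the Regularized Leader on the Boundary

**Algorithm 1** Regularized Boundary Frank-Wolfe

1. **Input:** $\epsilon,R,L$. Set $T:=\lceil32/\epsilon^2\rceil$ and $\gamma_t:=4/(\epsilon t)$.
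2. Query any direction to obtain $y_1$ and $x_1\in\partial f(y_1)$. Place the origin at $y_1$.
3. **For** $t=1,\dots,T-1$:
   - Set $\bar x_t:=\frac2{t(t+1)}\sum_{s\le t}s\,x_s$ and $F_t(\theta):=\frac1{2\epsilon}\|\theta-\bar x_t\|^2-\min_{y\in Y}\langle\theta,y\rangle$.
   - If $\gamma_{t+1}\ge1$, set $\theta_{t+1}:=\bar x_t$. Otherwise apply Lemma 5, starting from $\theta_t$, to find $\theta_{t+1}$ with $\|\nabla F_t(\theta_{t+1})\|\le\gamma_{t+1}$.
   - Query $\theta_{t+1}$ to obtain $y_{t+1}=v(\theta_{t+1})$ and $x_{t+1}\in\partial f(y_{t+1})$.
4. **Output:** $\bar y_T:=\frac2{T(T+1)}\sum_{t\le T}t\,y_t$.

For $\theta\ne0$ we have $\nabla F_t(\theta)=(\theta-\bar x_t)/\epsilon-v(\theta)$, so each gradient of $F_t$ costs one round.

**Theorem 2.** *Under the assumptions of Theorem 1, Algorithm 1 has error at most $\epsilon$. It uses $O\big(\epsilon^{-2}\sqrt{1+R\epsilon/L}\big)$ rounds with Lemma 5(a), and $O\big(\epsilon^{-4}\log^3(2R)\big)$ rounds with Lemma 5(b).*

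*Proof.* All points of $Y$ now have norm at most 1, so $\|\nabla F_t(\theta_{t+1})\|\le\gamma_{t+1}$ also holds when $\gamma_{t+1}\ge1$. Let $\Pi$ denote projection onto $Y$, and put $\hat y_{t+1}:=\Pi(-\bar x_t/\epsilon)$. For $t\ge2$,

$$\|\bar x_t-\bar x_{t-1}\|\le\frac4{t+1}=\epsilon\gamma_{t+1}. \tag{10}$$

We first count the rounds. Suppose $\gamma:=\gamma_{t+1}<1$, which forces $t\ge2$. By (10),

$$\|\nabla F_t(\theta_t)\|\le\gamma_t+\gamma_{t+1}\le3\gamma.$$

The optimality condition for the projection shows that $\theta^*:=\bar x_t+\epsilon\hat y_{t+1}\neq0$ satisfies $v(\theta^*)=\hat y_{t+1}$. Hence $\theta^*$ minimizes $F_t$. As $F_t$ is $1/\epsilon$-strongly convex, $\|\theta_t-\theta^*\|\le a:=3\epsilon\gamma$.

Every point of $\mathcal B(\theta_t,2a)$ is within $9\epsilon$ of $\theta^*$, and so has norm at least $L-10\epsilon\ge L/2$. On this ball, (2) lets us take $\beta=1/\epsilon+2R/L$. The identity $\nabla F_t(\theta)=(\theta-\theta^*)/\epsilon+\hat y_{t+1}-v(\theta)$ lets us take $G=10$. Thus Lemma 5 applies with

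$$\beta a/\gamma=3+6R\epsilon/L,\qquad G/\gamma=O(1/\epsilon).$$

Multiplying its bounds by $T$ gives the stated counts.

We turn to the error. If $b=\nabla F_t(\theta)$, then $\theta=\bar x_t+\epsilon(v(\theta)+b)$, which says that $v(\theta)=\Pi(-\bar x_t/\epsilon-b)$. Projections are nonexpansive, so $\|y_{t+1}-\hat y_{t+1}\|\le\gamma_{t+1}$. With (10), this gives $\|y_t-\hat y_{t+1}\|\le2\gamma_t$ for $2\le t\le T$. The same bound is trivial for $t=1$.

The points $\hat y_{t+1}$ are the plays of `BeTheLeader` for the losses $\ell_t(y)=t\big(\langle x_t,y\rangle+\frac\epsilon2\|y\|^2\big)$. For a minimizer $y^*$ of $f$ on $Y$,

$$\begin{aligned}
\sum_{t=1}^Tt\big(f(y_t)-f(y^*)\big)&\le\sum_{t=1}^Tt\langle x_t,\hat y_{t+1}-y^*\rangle+2\sum_{t=1}^Tt\gamma_t\\
(\texttt{BeTheLeader})\quad&\le\frac\epsilon2\cdot\frac{T(T+1)}2+\frac{8T}\epsilon.
\end{aligned}$$

By Jensen's inequality, $f(\bar y_T)-f(y^*)\le\frac\epsilon2+\frac{16}{\epsilon(T+1)}\le\epsilon$. $\square$

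## 4 Recovering the Boundary Frank-Wolfe Rate

It remains to attain $O(A)$ rounds. This needs only a routine change to Boundary Frank-Wolfe: we use the linearly growing weights that [1] introduces for standard Frank-Wolfe.

**Theorem 3.** *Consider any instance with $R\ge1$ and $L>0$. Let $y_1$ be any oracle output, and set $x_t\in\partial f(y_t)$, $\Theta_t:=\sum_{s\le t}s\,x_s$ and $y_{t+1}:=v(\Theta_t)$. Then the weighted average $\bar y_T$ has error at most $4R/(L(T+1))$.*

*Proof.* Put $\Phi(\theta):=\max_{y\in Y}\langle\theta,y^*-y\rangle\ge0$. For $t\ge2$, we have $\|\Theta_{t-1}\|\ge Lt(t-1)/2$, and (1) gives

$$\begin{aligned}
\Phi(\Theta_t)&\le\Phi(\Theta_{t-1})+t\langle x_t,y^*-y_t\rangle+\max_{b\ge0}\Big\{tb-\frac{\|\Theta_{t-1}\|}{2R}b^2\Big\}\\
&\le\Phi(\Theta_{t-1})-t\big(f(y_t)-f(y^*)\big)+\frac{2R}L.
\end{aligned}$$

Also $\Phi(\Theta_1)+f(y_1)-f(y^*)\le2\le2R/L$. Summing yields $\sum_{t\le T}t\big(f(y_t)-f(y^*)\big)\le2RT/L$, and Jensen's inequality finishes the proof. $\square$

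If $R\epsilon\le L$, then $A\le\sqrt A/\epsilon$, so Theorem 3 covers the first two terms of the upper bound. If $R\epsilon>L$, the first count in Theorem 2 is $O(\sqrt A/\epsilon)$, and $\sqrt A/\epsilon\le A$. The second count in Theorem 2 supplies the third term in both cases. This completes the proof of Theorem 1.

## References

[1] Jacob Abernethy and Jun-Kun Wang. On Frank-Wolfe and equilibrium computation. *NIPS*, 2017, with supplementary material.

[2] Vaneet Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.

[3] Zeyuan Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

[4] Yair Carmon, John Duchi, Oliver Hinder, and Aaron Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[5] Marguerite Frank and Philip Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.

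[6] Benjamin Grimmer and Ning Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.

[7] Jannis Halbey, Daniel Deza, Max Zimmer, Christophe Roux, Bartolomeo Stellato, and Sebastian Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026.

[8] Elad Hazan and Satyen Kale. Projection-free online learning. *ICML*, 2012.

[9] Ruitong Huang, Tor Lattimore, András György, and Csaba Szepesvári. Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities. *NIPS*, 2016.

[10] Adam Kalai and Santosh Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

[11] Guanghui Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

[12] Guanghui Lan, Yuyuan Ouyang, and Zhe Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

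[13] Guanghui Lan and Yi Zhou. Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization*, 2016.

[14] Arkadi Nemirovski and David Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] Yurii Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

[17] Sebastian Pokutta. Lower bounds for randomized linear-oracle optimization over strongly convex sets. arXiv:2610.13590, 2026.

[18] Kiran Koshy Thekumparampil, Prateek Jain, Praneeth Netrapalli, and Sewoong Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. *NeurIPS*, 2020.

[19] Jun-Kun Wang, Jacob Abernethy, and Kfir Y. Levy. No-regret dynamics in the Fenchel game: A unified framework for algorithmic convex optimization. arXiv:2111.11309, 2021.

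[20] Blake Woodworth and Nathan Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

[21] The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902, 2026.
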